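\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}

\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A primal proof of the regression equivalence\\
of Bregman calibration in survey sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
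\maketitle

\begin{abstract}
Kim, Kwon and Qiu (2026) showed that calibration by Bregman projection is
asymptotically equivalent to a debiased prediction estimator whose regression
coefficient depends on the generator. Results of this type are customarily
proved by showing that a Lagrange multiplier exists, finding its rate of
convergence, and expanding the estimator around its limit. We give a proof
that does not use the multiplier. Explicit regression weights satisfy the
calibration constraint exactly and the optimality condition almost exactly.
One convexity inequality then shows that the Bregman weights exist and that
their unnormalized Euclidean distance from the regression weights tends to
zero. The equivalence follows from the Cauchy--Schwarz inequality. The same
comparison gives the doubly robust limit theorem for estimated inclusion
probabilities, under weaker conditions than before.
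\end{abstract}

\section{Introduction}\label{sec:intro}

A calibration estimator modifies the design weights of a survey so that the
weighted sample matches known population totals. Its large-sample theory rests
on one fact, due to \citet{deville1992}: to first order, a nonlinear
calibration estimator is a regression estimator. Standard errors and
efficiency comparisons are derived from this equivalence.

\citet{kkq2026}, hereafter KKQ, measure the change in the weights by a Bregman
divergence. Their central result, Theorem~4.1, identifies the equivalent
regression estimator under probability sampling and shows that its regression
weights are the reciprocal curvatures of the generator. Their Theorem~4.2 is a
companion result for non-probability samples.

KKQ follow the customary route through the dual problem. They introduce the
convex conjugate of the generator and a population multiplier, expand the
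estimator around that multiplier (their Lemma~4.1), and show separately that
the sample multiplier exists and converges (their Lemmas~4.2 and~4.3). The
effort goes into an implicitly defined quantity that is absent from the
conclusion.

In this paper we start from the conclusion. The regression estimator has
explicit weights $\bv$, and these are already calibrated. They differ from the
initial weights by about $n^{-1/2}$ per unit, so they violate the optimality
condition by $o_p(n^{-1/2})$ per unit. The vector of all $n$ violations
therefore has length $o_p(1)$. By strong convexity, the Bregman weights lie in
a ball of radius $o_p(1)$ around $\bv$. Such a ball fits inside the domain of
the divergence, which proves existence. Moving within it changes the estimator
by $o_p(n^{-1/2})$, which proves the equivalence.

The paper makes two contributions. First, it turns this observation into a
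complete proof of the design-based theorem. The proof has no conjugate
function, dual objective, population multiplier or preliminary consistency
step, and it drops one of the assumptions of KKQ. Second, it deduces the
theorem for estimated inclusion probabilities from the same inequality and the
same comparison weights, with less smoothness and a slower rate for the
propensity estimator. The central limit theorem for the design is an input
here; Section~\ref{sec:design} says exactly what is assumed.

Section~\ref{sec:basic} fixes the notation. Section~\ref{sec:method} gives the
comparison inequality and reviews earlier work. Section~\ref{sec:theory}
states the asymptotic results, and Section~\ref{sec:discussion} discusses their
scope. The proofs are in the supplementary material at the end of the paper.
They use no result of KKQ.

\section{Setting and notation}\label{sec:basic}

A population of $N$ units has covariates $\bx_i\in\mathbb{R}^p$, with $p$
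fixed, and responses $y_i$. The sample is $S=\{i:\delta_i=1\}$ and has size
$n$. We know $\bar\bx=N^{-1}\sum_{i=1}^N\bx_i$ and wish to estimate
$\mu=N^{-1}\sum_{i=1}^Ny_i$. The symbol $\|\cdot\|$ is the Euclidean or
spectral norm. In particular, $\|\bu\|^2=\sum_{i\in S}u_i^2$ for
$\bu\in\mathbb{R}^S$, \emph{without} division by $n$. We abbreviate ``with
probability approaching one'' to w.p.a.1.

As in KKQ, the generator $G$ is twice continuously differentiable and strongly
convex on an open interval $\cV$. Thus $g=G'$ satisfies $g'\ge\kappa$ for some
$\kappa>0$. For initial weights $\bw\in\cV^S$, put
\[
D(\bomega\,\|\,\bw)=\sum_{i\in S}\{G(\omega_i)-G(w_i)-g(w_i)(\omega_i-w_i)\},
\qquad
\cC=\Bigl\{\bomega\in\mathbb{R}^S:\frac1n\sum_{i\in S}\omega_i\bx_i=\bar\bx\Bigr\}.
\]
The Bregman calibration weights and estimator are
\begin{equation}\label{eq:bc}
\widehat\bomega=\argmin_{\bomega\in\cC\cap\cV^S}D(\bomega\,\|\,\bw),
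\qquad
\widehat\mu_{\rm BC}=\frac1n\sum_{i\in S}\widehat\omega_iy_i .
\end{equation}
Strict convexity allows at most one minimizer. Since $\cV$ is open, existence
has to be proved. The estimator may be given any value when there is no
minimizer.

\section{Comparison in weight space}\label{sec:method}

\subsection{Pythagorean decomposition with a defect}

The first-order condition for \eqref{eq:bc} asks that $g(\omega_i)-g(w_i)$ be a
linear function of $\bx_i$. The following lemma describes what happens when a
calibrated vector satisfies this condition only approximately.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\bw\in\cV^S$, $\bv\in\cC\cap\cV^S$ and $\bt\in\mathbb{R}^p$. Define the
defect $\bR\in\mathbb{R}^S$ and the ball $B$ by
\[
R_i=g(v_i)-g(w_i)-\bx_i^\top\bt,
\qquad
B=\{\bomega\in\mathbb{R}^S:\|\bomega-\bv\|\le2\|\bR\|/\kappa\}.
\]
If $\widehat\bomega$ exists, then it lies in $B$. If $B\subset\cV^S$, then
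$\widehat\bomega$ exists.
\end{lemma}

The lemma comes from the identity
\begin{equation}\label{eq:pyth}
D(\bomega\,\|\,\bw)-D(\bv\,\|\,\bw)=D(\bomega\,\|\,\bv)+\bR^\top(\bomega-\bv),
\qquad \bomega\in\cC\cap\cV^S .
\end{equation}
For $\bR=\bm0$ this is the Pythagorean equality of KKQ (their Theorem~3.1),
and the lemma gives $\widehat\bomega=\bv$. Conversely, by the Lagrange rule, a
minimizer has zero defect for some $\bt$. So \eqref{eq:bc} agrees with the
description of the weights by a multiplier, which KKQ use in their Section~4.

\subsection{Regression weights}

We apply the lemma to linear calibration weights. Given reference values
$a_i\in\cV$, to be chosen close to $w_i$, set
\begin{equation}\label{eq:def}
q_i=\frac1{g'(a_i)},\qquad
A=\frac1n\sum_{i\in S}q_i\bx_i\bx_i^\top,\qquad
\bb=\bar\bx-\frac1n\sum_{i\in S}w_i\bx_i,
\end{equation}
and, when $A$ is invertible,
\begin{equation}\label{eq:v}
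\bt=A^{-1}\bb,\qquad v_i=w_i+q_i\bx_i^\top\bt,\qquad
\widehat\bbeta=A^{-1}\frac1n\sum_{i\in S}q_i\bx_iy_i .
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:greg}
\bv\in\cC,\qquad
\frac1n\sum_{i\in S}v_iy_i=\frac1n\sum_{i\in S}w_iy_i+\bb^\top\widehat\bbeta .
\end{equation}
These two facts hold for any positive $q_i$. The choice in \eqref{eq:def} is
the one that cancels the linear part of the defect, and this is how the
generator enters the regression coefficient.

\subsection{Related work and differences in method}

\paragraph{Calibration in survey sampling.}
The weights \eqref{eq:v} are the familiar generalized regression weights.
\citet{deville1992} compare other calibration estimators with them by first
establishing the existence and order of the multiplier and then expanding the
weight function. For general weight functions, the equivalent linear estimator
uses their gradients at zero as instruments; see \citet{gamboa2009}. For
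Bregman calibration, the closest work besides KKQ is \citet{lee2026}. They
obtain a regression representation with a remainder of the order of the
squared multiplier, and the rate of the multiplier is an assumption in their
main theorem. In our argument the comparison with the regression weights comes
first, and existence is one of its consequences. The supplement of KKQ was not
available to us, so our account of their proof is based on the lemmas and
explanations in their main text.

\paragraph{Convexity arguments.}
The ingredients of Lemma~\ref{lem:compare} are classical. Identity
\eqref{eq:pyth} is the three-point identity for the divergences of
\citet{bregman1967}; see \citet{chen1993}. The radius $2\|\bR\|/\kappa$ is the
textbook bound on the distance to a minimizer in terms of the gradient
\citep[Section~9.1.2]{boyd2004}, applied on the affine space $\cC$. The idea of
locating a convex minimizer near an explicit one, with no separate consistency
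proof, is that of \citet{hjort1993}. Applied to the dual problem, their method
approximates the multiplier, after which the estimator must still be expanded.
Our contribution is to make the comparison in the $n$-dimensional weight
space. There the estimator is linear, so no further expansion is needed, and
the unnormalized norm also controls every coordinate. We have not found this
argument in the calibration literature.

\section{Asymptotic properties}\label{sec:theory}

The next lemma contains all of the nonlinear analysis needed for the
design-based theorem. It assumes nothing about how the sample was drawn.

\begin{lemma}[Approximation by regression weights]\label{lem:approx}
Suppose that $n\to\infty$ in probability, that the $a_i$ lie in a fixed compact
interval $I\subset\cV$, and that
\begin{equation}\label{eq:cond}
\begin{gathered}
\max_{i\in S}|w_i-a_i|=o_p(1),\qquad \|A^{-1}\|=O_p(1),\qquad
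\|\bb\|=O_p(n^{-1/2}),\\
\frac1n\sum_{i\in S}(\|\bx_i\|^4+y_i^2)=O_p(1).
\end{gathered}
\end{equation}
Then w.p.a.1 $\bv\in\cV^S$ and $\widehat\bomega$ exists. The defect of
$(\bv,\bt)$ satisfies $\|\bR\|=o_p(1)$, we have
$\|\widehat\bomega-\bv\|=o_p(1)$, and
\begin{equation}\label{eq:expand}
\widehat\mu_{\rm BC}=\frac1n\sum_{i\in S}w_iy_i+\bb^\top\widehat\bbeta+o_p(n^{-1/2}).
\end{equation}
\end{lemma}

It remains to check \eqref{eq:cond} and to find the limit of $\widehat\bbeta$.
Both tasks involve only sample averages of explicit quantities.

\subsection{Design-based setting}\label{sec:design}

Here the $(\bx_i,y_i)$ are fixed. Let $\pi_i$ and $\pi_{ij}$ be the first- and
second-order inclusion probabilities, with $\pi_{ii}=\pi_i$. Let
$n_0=\sum_{i=1}^N\pi_i$, and let $n_0,N\to\infty$. For $1\le i\le N$, the
initial weights and reference values are
\[
w_i=\frac{n}{N\pi_i},\qquad a_i=\frac{n_0}{N\pi_i}.
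\]

\begin{assumption}[Design and moments]\label{ass:design}
(a) All $a_i$ lie in a fixed interval $I=[c_1,c_2]\subset\cV$ with $c_1>0$.
(b) $\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|=O(n_0/N^2)$.
(c) $N^{-1}\sum_{i=1}^N\bx_i\bx_i^\top$ has a positive definite limit.
(d) $N^{-1}\sum_{i=1}^N(\|\bx_i\|^4+y_i^4)=O(1)$.
\end{assumption}

These are the hypotheses of KKQ's Theorem~4.1, except that we omit their
assumption that the dual Hessian has a limit near the origin. Their regression
coefficient is
\[
\widetilde\bbeta_g^{(0)}
=\Bigl\{\sum_{i=1}^N\frac{\pi_i\bx_i\bx_i^\top}{g'(w_i)}\Bigr\}^{-1}
\sum_{i=1}^N\frac{\pi_i\bx_iy_i}{g'(w_i)} .
\]
It is random when $n$ is. Let $\bbeta_N$ be the nonrandom vector obtained by
replacing $w_i$ with $a_i$; the two agree for designs of fixed size. With
$e_i(\bbeta)=y_i-\bx_i^\top\bbeta$, define
\[
Z_N(\bbeta)=\frac1N\sum_{i=1}^N\Bigl(\frac{\delta_i}{\pi_i}-1\Bigr)e_i(\bbeta),
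\qquad
V_N(\bbeta)=\frac1{N^2}\sum_{i,j=1}^N
\Bigl(\frac{\pi_{ij}}{\pi_i\pi_j}-1\Bigr)e_i(\bbeta)e_j(\bbeta).
\]
For fixed $\bbeta$, $Z_N(\bbeta)$ is the error of the Horvitz--Thompson mean of
the residuals, and $V_N(\bbeta)$ is its variance.

\begin{theorem}\label{thm:design}
Let Assumption~\ref{ass:design} hold.

(i) The weights $\widehat\bomega$ exist and are unique w.p.a.1, and
\begin{equation}\label{eq:main}
\widehat\mu_{\rm BC}=\bar\bx^\top\widetilde\bbeta_g^{(0)}
+\frac1N\sum_{i\in S}\frac{y_i-\bx_i^\top\widetilde\bbeta_g^{(0)}}{\pi_i}
+o_p(n_0^{-1/2}).
\end{equation}

(ii) Suppose also that
\begin{equation}\label{eq:nondeg}
\liminf n_0V_N(\bbeta_N)>0 .
\end{equation}
Then $V_N(\widetilde\bbeta_g^{(0)})/V_N(\bbeta_N)\to1$ in probability, and
\[
V_N(\widetilde\bbeta_g^{(0)})^{-1/2}(\widehat\mu_{\rm BC}-\mu)
\xrightarrow{d}N(0,1)
\]
holds if and only if
\begin{equation}\label{eq:htclt}
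V_N(\bbeta_N)^{-1/2}Z_N(\bbeta_N)\xrightarrow{d}N(0,1).
\end{equation}
Under Poisson sampling, \eqref{eq:htclt} follows from \eqref{eq:nondeg}.
\end{theorem}

Part (i) is the equivalence theorem of KKQ. For asymptotic normality they add
two conditions on the design, D1 and D2, which are stated only in their
supplement. We could not compare these with ours, and we use the customary
pair \eqref{eq:nondeg} and \eqref{eq:htclt}. Given \eqref{eq:nondeg}, nothing
is lost by this choice: by part (ii), any conditions that yield the normal
limit must imply \eqref{eq:htclt}. As usual, the variance of
$\widehat\mu_{\rm BC}$ means the asymptotic variance $V_N$, since
\eqref{eq:bc} need not have a solution for every sample.

\subsection{Non-probability samples with estimated inclusion probabilities}
\label{sec:nps}

Now let the $(\bx_i,y_i,\delta_i)$ be independent copies of $(\bX,Y,\delta)$,
with $\delta\perp Y\mid\bX$. Write $\pi(\bx)=\mathbb{P}(\delta=1\mid\bX=\bx)$,
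$d(\bx)=1/\pi(\bx)$, $d_i=d(\bx_i)$ and $c_0=\E\pi(\bX)$. Let $\widehat d_i$ be
the reciprocal of an estimate of $\pi(\bx_i)$. The initial weights
$w_i=(n/N)d_i$ and $\widehat w_i=(n/N)\widehat d_i$ give, through
\eqref{eq:bc}, the estimators $\widehat\mu_{{\rm BC},\pi}$ and
$\widehat\mu_{{\rm BC},\widehat\pi}$. Define
\[
\bbeta_g^{(0)}
=\Bigl[\E\frac{\pi(\bX)\bX\bX^\top}{g'\{c_0d(\bX)\}}\Bigr]^{-1}
\E\frac{\pi(\bX)\bX Y}{g'\{c_0d(\bX)\}},
\qquad
r(\bx)=\E(Y\mid\bX=\bx)-\bx^\top\bbeta_g^{(0)} .
\]
The errors of the two working models are measured by
\[
\epsilon_N^2=\frac1N\sum_{i=1}^N(\widehat d_i-d_i)^2,\qquad
r_N^2=\frac1N\sum_{i=1}^Nr(\bx_i)^2 .
\]

\begin{assumption}[Estimated probabilities]\label{ass:nps}
(a) $(\bX,Y)$ is sub-Gaussian and $\E(\bX\bX^\top)$ is positive definite.
(b) $\pi(\bX)$ is bounded away from zero, and a fixed compact interval
$I\subset\cV$ contains $c_0d(\bX)$ almost surely and all $\widehat w_i$,
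$i\in S$, w.p.a.1.
(c) The $\widehat d_i$ are functions of $\{(\bx_j,\delta_j)\}_{j=1}^N$ and of
randomization independent of the data.
(d) $\epsilon_N\sqrt{\log N}=o_p(1)$ and $\sqrt N\epsilon_Nr_N=o_p(1)$.
\end{assumption}

Part (b) comes from KKQ's positivity condition and their standing bounds on
the initial weights, true and estimated. We take the bounds to lie in $\cV$, as
in their Lemma~4.2. Their cross-fitted estimates satisfy (c). They assume
$\epsilon_N\log N=o_p(1)$ in place of the first rate in (d). They also assume
that the conjugate of $G$ has three continuous derivatives, which we do not
need.

\begin{theorem}\label{thm:nps}
Under Assumption~\ref{ass:nps}, both sets of calibration weights exist and are
unique w.p.a.1,
$\widehat\mu_{{\rm BC},\widehat\pi}-\widehat\mu_{{\rm BC},\pi}=o_p(N^{-1/2})$,
and
\begin{equation}\label{eq:oracle}
\widehat\mu_{{\rm BC},\widehat\pi}=\bar\bx^\top\bbeta_g^{(0)}
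+\frac1N\sum_{i\in S}d_i(y_i-\bx_i^\top\bbeta_g^{(0)})+o_p(N^{-1/2}).
\end{equation}
Hence
$\sqrt N(\widehat\mu_{{\rm BC},\widehat\pi}-\mu)\xrightarrow{d}N(0,\sigma^2_{\rm BC})$,
where
\[
\sigma^2_{\rm BC}=\E\bigl[\{d(\bX)-1\}\{r(\bX)^2+\Var(Y\mid\bX)\}\bigr].
\]
\end{theorem}

If the regression is linear, then $r=0$ and the product condition in (d) is
automatic. If $r(\bX)$ is not almost surely zero, that condition forces
$\epsilon_N=o_p(N^{-1/2})$. This explains why the proof does not use sample
splitting.

\begin{remark}[Generators that are not strongly convex]
Both theorems hold if $g'$ is only continuous and positive, as for
$\omega\log\omega$ and $-\log\omega$ on $(0,\infty)$. Restrict $G$ to an open
interval that contains $I$ and has compact closure in $\cV$. It is strongly
convex there. The minimizer of the restricted problem is a local minimizer of
the original one, and hence its unique global minimizer.
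\end{remark}

\section{Discussion}\label{sec:discussion}

The existence of the Bregman weights and their equivalence to regression
weights follow from a single estimate, $\|\bR\|=o_p(1)$. The resulting bound
$\|\widehat\bomega-\bv\|=o_p(1)$ does not involve the response. The two
weighting systems therefore agree to order $o_p(n^{-1/2})$ uniformly over all
study variables whose sample mean square is at most a given constant.

A multiplier is constructed only once, in the proof of Theorem~\ref{thm:nps}.
When the propensity estimator converges slowly, the comparison ball need not
fit inside $\cV^S$, and we obtain existence from the standard shrinking-ball
argument, as in \citet{newey2004}. The expansion in that theorem still comes
from Lemma~\ref{lem:compare}. We have not treated variance estimation or the
high-dimensional extension of KKQ.

\appendix
\section{Supplementary material: proofs}

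Throughout, $C$ denotes a constant that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $\bomega\in\cC\cap\cV^S$ and $\bu=\bomega-\bv$. Both vectors are
calibrated, so $\sum_{i\in S}u_i\bx_i=\bm0$. By the definition of $D$,
\[
D(\bomega\,\|\,\bw)-D(\bv\,\|\,\bw)-D(\bomega\,\|\,\bv)
=\sum_{i\in S}\{g(v_i)-g(w_i)\}u_i=\bR^\top\bu,
\]
which is \eqref{eq:pyth}. Since $D(\bomega\,\|\,\bv)\ge\kappa\|\bu\|^2/2$,
\[
D(\bomega\,\|\,\bw)-D(\bv\,\|\,\bw)\ge\|\bu\|\,(\kappa\|\bu\|/2-\|\bR\|).
\]
So every feasible point outside $B$ is strictly worse than $\bv$. If
$B\subset\cV^S$, the objective attains its minimum on the compact set
$B\cap\cC$, which contains $\bv$, and this minimum is global. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}

Put $h_i=v_i-w_i=q_i\bx_i^\top\bt$. Since $q_i\le1/\kappa$ and
$\|\bt\|=O_p(n^{-1/2})$,
\[
\sum_{i\in S}h_i^4\le\kappa^{-4}\|\bt\|^4\sum_{i\in S}\|\bx_i\|^4=O_p(n^{-1}).
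\]
Hence $\max_i|h_i|=o_p(1)$ and $\|\bm h\|^2\le(n\sum_ih_i^4)^{1/2}=O_p(1)$. In
particular, $w_i$ and $v_i$ are within $o_p(1)$ of $a_i\in I$ uniformly in
$i$, so they all lie in $\cV$ w.p.a.1. As $\bx_i^\top\bt=g'(a_i)h_i$, the mean
value theorem gives
\[
R_i=\{g'(\xi_i)-g'(a_i)\}\,h_i
\quad\text{for some $\xi_i$ between $w_i$ and $v_i$.}
\]
The function $g'$ is uniformly continuous on a compact neighborhood of $I$, so
$\|\bR\|\le o_p(1)\|\bm h\|=o_p(1)$.

All coordinates of all points of $B$ are therefore within $o_p(1)$ of $I$, and
$B\subset\cV^S$ w.p.a.1. By Lemma~\ref{lem:compare}, $\widehat\bomega$ exists
and $\|\widehat\bomega-\bv\|=o_p(1)$. Finally,
\[
\Bigl|\frac1n\sum_{i\in S}(\widehat\omega_i-v_i)y_i\Bigr|
\le\frac{\|\widehat\bomega-\bv\|}{\sqrt n}
\Bigl(\frac1n\sum_{i\in S}y_i^2\Bigr)^{1/2}=o_p(n^{-1/2}),
\]
and \eqref{eq:greg} gives \eqref{eq:expand}. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

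\paragraph{Part (i).}
For nonrandom numbers $z_i$, Assumption~\ref{ass:design}(a) and (b) give
\begin{equation}\label{eq:var}
\Var\Bigl(\frac1{n_0}\sum_{i\in S}z_i\Bigr)
\le\frac{\max_i\pi_i+N\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|}{n_0^2}\sum_{i=1}^Nz_i^2
\le\frac{C}{n_0N}\sum_{i=1}^Nz_i^2 .
\end{equation}
Thus, if $N^{-1}\sum_{i=1}^Nz_i^2=O(1)$, the average $n_0^{-1}\sum_{i\in S}z_i$
is within $O_p(n_0^{-1/2})$ of its mean $N^{-1}\sum_{i=1}^Nz_i/a_i$. By
Assumption~\ref{ass:design}(d), this applies to each entry of the following
choices.

\begin{itemize}
\item $z_i=1$ gives $n/n_0\to1$ in probability. Since $w_i=(n/n_0)a_i$, we get
$\max_{i\le N}|w_i-a_i|=o_p(1)$.

\item $z_i=a_i\bx_i$ gives $\|\bb\|=O_p(n_0^{-1/2})$, because $a_i/n_0=w_i/n$.

\item $z_i=q_i\bx_i\bx_i^\top$ gives $A=A_N+o_p(1)$, where
$A_N=N^{-1}\sum_{i=1}^N(q_i/a_i)\bx_i\bx_i^\top$. The ratios $q_i/a_i$ are
bounded away from zero and infinity, so $\|A_N^{-1}\|=O(1)$ by
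Assumption~\ref{ass:design}(c). Hence $\|A^{-1}\|=O_p(1)$.

\item $z_i=q_i\bx_iy_i$ then gives $\widehat\bbeta=\bbeta_N+o_p(1)$, because
$\bbeta_N=A_N^{-1}N^{-1}\sum_{i=1}^N(q_i/a_i)\bx_iy_i$. Note that
$\|\bbeta_N\|=O(1)$.
\end{itemize}

The last condition in \eqref{eq:cond} follows from Markov's inequality, since
$n_0^{-1}\sum_{i\in S}(\|\bx_i\|^4+y_i^2)$ has bounded mean. So
Lemma~\ref{lem:approx} applies.

The vector $\widetilde\bbeta_g^{(0)}$ is obtained from $\bbeta_N$ by replacing
$q_i$ with $1/g'(w_i)$, which equals $q_i+o_p(1)$ uniformly in $i\le N$. Hence
$\widetilde\bbeta_g^{(0)}=\bbeta_N+o_p(1)$ as well. Since
$\|\bb\|=O_p(n_0^{-1/2})$, we may replace $\widehat\bbeta$ in
\eqref{eq:expand} by either $\widetilde\bbeta_g^{(0)}$ or $\bbeta_N$. For every
$\bbeta$,
\begin{equation}\label{eq:identity}
\frac1n\sum_{i\in S}w_iy_i+\bb^\top\bbeta
=\bar\bx^\top\bbeta+\frac1N\sum_{i\in S}\frac{e_i(\bbeta)}{\pi_i}
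=\mu+Z_N(\bbeta).
\end{equation}
Taking $\bbeta=\widetilde\bbeta_g^{(0)}$ proves \eqref{eq:main}.

\paragraph{Part (ii).}
Taking $\bbeta=\bbeta_N$ instead gives
$\widehat\mu_{\rm BC}-\mu=Z_N(\bbeta_N)+o_p(n_0^{-1/2})$. The triangle
inequality for standard deviations, with \eqref{eq:var} applied to
$z_i=a_i\bx_i^\top(\bbeta-\bbeta_N)$, shows that
\[
|V_N(\bbeta)^{1/2}-V_N(\bbeta_N)^{1/2}|\le Cn_0^{-1/2}\|\bbeta-\bbeta_N\|
\quad\text{for all }\bbeta\in\mathbb{R}^p .
\]
At $\bbeta=\widetilde\bbeta_g^{(0)}$ the right side is $o_p(n_0^{-1/2})$. By
\eqref{eq:nondeg}, both errors are $o_p\{V_N(\bbeta_N)^{1/2}\}$. This proves
the convergence of the variance ratio and, by Slutsky's theorem, the
equivalence of the two normal limits.

Under Poisson sampling, the summands of $Z_N(\bbeta_N)$ are independent and
centered. Since $\E(\delta_i-\pi_i)^4\le\pi_i$, the sum of their fourth
moments is at most
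\[
N^{-4}\sum_{i=1}^Ne_i(\bbeta_N)^4/\pi_i^3=O(n_0^{-3})=o\{V_N(\bbeta_N)^2\}.
\]
Lyapunov's theorem gives \eqref{eq:htclt}. \qed

\subsection{Proof of Theorem~\ref{thm:nps}}

If $\E e^{cW}<\infty$ for some $c>0$, a union bound shows that the maximum of
$N$ copies of $W\ge0$ is $O_p(\log N)$. This applies to $\|\bX\|^2$. By
Jensen's inequality it also applies to $\Var(Y\mid\bX)\le\E(Y^2\mid\bX)$. Thus
\begin{equation}\label{eq:max}
H:=\max_{i\le N}\|\bx_i\|=O_p(\sqrt{\log N}),\qquad
\max_{i\le N}\Var(Y\mid\bx_i)=O_p(\log N).
\end{equation}
Fix a compact interval $J\subset\cV$ with $I$ in its interior, and let
$L=\max_Jg'$.

\paragraph{Step 1: true probabilities.}
Take $a_i=c_0d_i$, and define $A,\bb,\bt,\bv,\widehat\bbeta,\bR$ from the true
weights $\bw$. The vector $\bb=N^{-1}\sum_{i=1}^N(1-\delta_id_i)\bx_i$ is an
average of independent centered terms, so it is $O_p(N^{-1/2})$. The law of
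large numbers gives $n/N\to c_0$, the other conditions in \eqref{eq:cond}, and
$\widehat\bbeta\to\bbeta_g^{(0)}$, all in probability. By
Lemma~\ref{lem:approx}, \eqref{eq:greg} and \eqref{eq:identity}, we have
$\|\bR\|=o_p(1)$, and both $\widehat\mu_{{\rm BC},\pi}$ and
$n^{-1}\sum_{i\in S}v_iy_i$ equal the right side of \eqref{eq:oracle}.

\paragraph{Step 2: existence for estimated probabilities.}
Let $\widehat\bb=\bar\bx-n^{-1}\sum_{i\in S}\widehat w_i\bx_i$. The
Cauchy--Schwarz inequality gives $\|\widehat\bb-\bb\|=O_p(\epsilon_N)$, so
$H\|\widehat\bb\|=o_p(1)$. Choose $\eta>0$ with
$g(I)+[-\eta,\eta]\subset g(J)$. On the ball $\|\blambda\|\le\eta/H$, define
\[
\Phi(\blambda)=\frac1n\sum_{i\in S}\int_0^{\bx_i^\top\blambda}
\bigl[g^{-1}\{g(\widehat w_i)+s\}-\widehat w_i\bigr]\,ds
-\widehat\bb^\top\blambda .
\]
The slope of $g^{-1}$ on $g(J)$ is at least $1/L$, and $q_i\le1/\kappa$.
Therefore
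\[
\Phi(\blambda)\ge\frac{\kappa}{2L}\blambda^\top A\blambda
-\|\widehat\bb\|\,\|\blambda\| .
\]
Since $H\|\widehat\bb\|\,\|A^{-1}\|=o_p(1)$, w.p.a.1 this is positive on the
boundary of the ball. As $\Phi(\bm0)=0$, the function $\Phi$ has an interior
minimizer $\widehat\blambda$. The equation $\nabla\Phi(\widehat\blambda)=\bm0$
says that the weights
$\omega_i^*=g^{-1}\{g(\widehat w_i)+\bx_i^\top\widehat\blambda\}$ are
calibrated. Their defect relative to $\widehat\bw$ is zero. By
Lemma~\ref{lem:compare}, $\bomega^*$ solves \eqref{eq:bc} for $\widehat\bw$.

\paragraph{Step 3: comparison.}
Apply Lemma~\ref{lem:compare} with initial weights $\widehat\bw$ and the pair
$(\bv,\bt)$ of Step~1. The defect is now $R_i+g(w_i)-g(\widehat w_i)$. All
$w_i$ and $\widehat w_i$ lie in $J$ w.p.a.1, so $\bu=\bomega^*-\bv$ satisfies
\begin{equation}\label{eq:u}
\|\bu\|\le\frac2\kappa\bigl(\|\bR\|+L\|\widehat\bw-\bw\|\bigr)
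\le o_p(1)+C\sqrt N\epsilon_N .
\end{equation}
Set $\bu=\bm0$ on the event, of vanishing probability, that these weights are
not defined. Let $\varepsilon_i=y_i-\E(Y\mid\bx_i)$. Because
$\sum_{i\in S}u_i\bx_i=\bm0$,
\[
\sum_{i\in S}u_iy_i=\sum_{i\in S}u_ir(\bx_i)+\sum_{i\in S}u_i\varepsilon_i .
\]
The first sum is at most $\|\bu\|\sqrt Nr_N$ in absolute value. This is
$o_p(\sqrt N)$ by \eqref{eq:u}, $r_N=O_p(1)$ and the product condition.

For the second sum, condition on all $(\bx_j,\delta_j)$ and on the
randomization. This fixes $\bu$. By ignorability, the $\varepsilon_i$ remain
independent and centered, with variances $\Var(Y\mid\bx_i)$. By \eqref{eq:max}
and \eqref{eq:u}, the conditional variance of the sum is at most
$\|\bu\|^2O_p(\log N)=o_p(N)$. Chebyshev's inequality, applied conditionally,
shows that the sum is $o_p(\sqrt N)$.

Thus
$\widehat\mu_{{\rm BC},\widehat\pi}=n^{-1}\sum_{i\in S}v_iy_i+o_p(N^{-1/2})$.
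With Step~1, this proves \eqref{eq:oracle} and the equivalence with
$\widehat\mu_{{\rm BC},\pi}$. Finally,
\[
\sqrt N(\widehat\mu_{{\rm BC},\widehat\pi}-\mu)
=\frac1{\sqrt N}\sum_{i=1}^N(\delta_id_i-1)\{r(\bx_i)+\varepsilon_i\}+o_p(1).
\]
The summands are independent and identically distributed with mean zero. Their
variance is $\sigma^2_{\rm BC}$, because
$\E\{(\delta_id_i-1)^2\mid\bx_i,y_i\}=d_i-1$. The central limit theorem
completes the proof. \qed

\end{document}
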